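# Inverse Game Theory with Exponentially Many Actions and Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Which utilities explain an observed correlated equilibrium? Kuleshov and Schrijvers answered this question for linear succinct games, in time polynomial in the number of actions and the number of utility parameters. We give an exact polynomial-time algorithm that allows both numbers to be exponential. Actions are paths in a network, and the observed play is a mixture of randomized routing rules whose supports may be exponentially large. We require that no action lie in the support of more than two of a player's rules. This covers every instance of the earlier theorem, and extends it to network congestion games, extensive-form games, and graphical games of unbounded degree. The utilities we find make every incentive constraint strict that can be strict. The number two is optimal unless P = NP: with three rules the problem is coNP-complete, already in two-player network congestion games. Beyond this threshold, strict equilibria can still be rationalized in polynomial time for any constant number of overlapping rules.

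## 1 Introduction

An analyst who watches a group of agents sees their choices but not their payoffs. To test a model of the agents, the analyst must decide whether some payoffs allowed by the model make those choices an equilibrium.

Kuleshov and Schrijvers [14] called this problem INVERSE-UTILITY. Their main algorithmic result [14, Lemma 4.2 and Theorem 4.3] solves it for linear succinct games, using a linear program with a variable for each parameter and a constraint for each pair of actions of a player.

In many short descriptions of games, these numbers are exponential. A driver in a road network has exponentially many routes, and a player in a game tree has exponentially many strategies. A player with many neighbors in a graphical game has an exponentially large payoff table. Large action sets are a particular obstacle for correlated equilibria. Each recommended action gives the player a different belief about the others, so there are exponentially many beliefs to check as well as exponentially many deviations.

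### 1.1 Our Contributions

We study games whose actions are paths and whose costs are linear in an unknown vector. Observations are built from *flows*, which choose a path by making an independent random choice at each vertex. The *overlap* is the largest number of a player's flows that give positive probability to one action. The inputs of [14] have overlap one, however many product distributions they mix. Under a weakening of the computational assumption of [14], we prove the following.

- **Main theorem.** For overlap at most two, INVERSE-UTILITY can be solved exactly in deterministic polynomial time, even with exponentially many actions and parameters. For any overlap, the time is polynomial in the input size and the number of actions covered by three or more flows. The solution is maximally strict (Theorem 4.5).
- For overlap three, deciding whether a solution exists is coNP-complete (Theorem 5.1).
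- For every constant overlap, one can find utilities that make the observations *strict* equilibria, or rule them out, in polynomial time (Theorem 5.3).
- For unrestricted overlap, a randomized algorithm either refutes the model or exactly rationalizes all but an $\varepsilon$ fraction of the recommendations (Theorem 5.4).

The main new tool is Lemma 4.2. If two flows share a network with $m$ edges, then obedience on $4m$ paths, chosen without knowing the utilities, implies obedience on all paths.

### 1.2 Related Work

**Theoretical Computer Science.** The closest work is [14], from which we take the problem and the linear model. Mixtures of product distributions come from Papadimitriou and Roughgarden [15], who compute correlated equilibria when players have polynomially many actions. With large strategy spaces, computing a correlated equilibrium of polynomial support is PPAD-hard in multilinear polytope games [3]. Our two-flow problem involves parametric shortest paths. These can have superpolynomially many breakpoints [10], so sweeping the parameter does not give a polynomial bound in general.

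**Economics.** Kizilkale, Rodriguez and Vohra [13] characterize the distributions that are strict correlated equilibria of some game. Awaya and Krishna [4] show that common-interest games suffice. These results concern one observation and otherwise unrestricted payoff tables. We allow many observations and a prescribed model.

**Machine Learning.** Waugh et al. [17] predict play from observed correlated behavior. Goktas et al. [12] approximate inverse equilibria by min-max optimization. Other work estimates the set of consistent payoffs from perturbed or sampled observations [18, 5]. Alanqary et al. [2] learn interactively in linear succinct games, with a cost per round polynomial in the number of parameters. We know of no earlier exact algorithm for correlated observations that recommend exponentially many actions to a player.

**Inverse Optimization.** Lemma 4.1 combines two known ideas: vertex potentials from inverse shortest paths [8, 1], and the representer argument of kernel methods, which Bertsimas et al. [6] applied to inverse equilibrium problems. Together they handle any short list of recommended actions. Our task is to show that a short list suffices. Theorem 5.4 applies constraint sampling [9] with an Occam bound [7].

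## 2 Preliminaries

There are $n$ players. Player $i$ has a finite action set $A_i$ and a cost function $c_i$, the negative of her utility. Given a distribution $p$ over joint actions, an action $a\in A_i$ is *recommended* if it has positive marginal probability. Its *slack* against $b\in A_i$ is

$$\Delta_i(a,b)=\sum_{\mathbf a_{-i}}p(a,\mathbf a_{-i})\,\big[c_i(b,\mathbf a_{-i})-c_i(a,\mathbf a_{-i})\big].$$

We say that $a$ is *obeyed* if $\Delta_i(a,b)\ge0$ for all $b$. The distribution $p$ is a *correlated equilibrium* if every recommended action is obeyed. It is *strict* if $\Delta_i(a,b)>0$ whenever $a$ is recommended and $b\ne a$.

All input numbers are rational and written in binary. In polynomial time one can decide whether a rational linear system is feasible and, if so, find a point in the relative interior of its solution set [16]. A linear function that is nonnegative on that set, and positive somewhere on it, is positive at such a point.

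## 3 Path Games

**Definition 3.1.** In a *linear path game*, player $i$ has a directed multigraph $N_i$ with terminals $s_i\neq t_i$, and $A_i$ is the set of simple $s_i$–$t_i$ paths. For a parameter vector $\mathbf v\in\mathbb R^d$, her cost is

$$c_i(\mathbf a)=\sum_{e\in a_i}\langle\phi_{ie}(\mathbf a_{-i}),\mathbf v\rangle,$$

where the maps $\phi_{ie}:A_{-i}\to\mathbb Q^d$ are known.

The networks are given explicitly, each has at most $m$ edges, and we discard vertices unreachable from $s_i$. The maps $\phi_{ie}$ are given implicitly, and $d$ may be exponential. An explicit list of actions is a network of parallel edges. We drop the index $i$ when the player is fixed.

### 3.1 Succinct Representations of Equilibria

Let $D$ be an acyclic subgraph of $N_i$ that is a union of $s$–$t$ paths. We call the set $\mathcal P(D)$ of all its $s$–$t$ paths a *route set*. A nonempty intersection of route sets is a route set: intersect the graphs and delete the edges that lie on no $s$–$t$ path. The members of a route set can be counted by dynamic programming and listed with polynomial delay.

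A *flow* $r$ assigns positive probabilities to the edges of such a graph $D$, summing to one out of each vertex other than $t$. It selects $a\in\mathcal P(D)$ with probability $r(a)=\prod_{e\in a}r(e)$. A single path is a flow. A *mixed strategy* is given as an explicit convex combination of flows.

An *observation* is a mixture $p=\sum_{k=1}^K\lambda_k\prod_i q_{ik}$ of products of mixed strategies. Let $r_1,\dots,r_H$ be the distinct flows that occur with positive weight for player $i$, and let $S_1,\dots,S_H$ be their supports. Collecting terms gives

$$p(a,\mathbf a_{-i})=\sum_{h=1}^H r_h(a)\,\mu_h(\mathbf a_{-i}),\tag{1}$$

where each $\mu_h$ is an explicit nonnegative combination of product distributions. Put $J(a)=\{h:a\in S_h\}$.

**Definition 3.2.** The *overlap* of a collection of observations is the maximum of $|J(a)|$ over all observations, players and actions. An action is *crowded* if $|J(a)|\ge3$. We write $M$ for the number of crowded actions, summed over observations and players.

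Overlap is a property of the representation. If each $q_{ik}$ lists its actions and their probabilities, as in [14], we write it as a combination of single paths. The overlap is then one, for every $K$. A product of flows also has overlap one. A mixture of two products of flows has overlap at most two, and can induce exponentially many different beliefs.

### 3.2 The Inverse Problem

**Definition 3.3** (INVERSE-UTILITY). The input consists of:

1. $L$ linear path games that share an unknown vector $\mathbf v\in\mathbb R^d$;
2. an observation $p_l$ for each game;
3. a list of side constraints $\langle\mathbf g_j,\mathbf v\rangle\ge\gamma_j$.

A *solution* is a vector $\mathbf v$ that satisfies the side constraints and makes each $p_l$ a correlated equilibrium of its game. The task is to find a solution or report that there is none.

If a network has a directed cycle, we assume that the side constraints force its edge costs $\langle\phi_{ie}(\mathbf a_{-i}),\mathbf v\rangle$ to be nonnegative. Acyclic networks need no such assumption.

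### 3.3 Non-Degeneracy Conditions

In [14], the zero vector is excluded by requiring each player's parameters to sum to one. Side constraints can express this normalization. It may still admit constant utilities, which explain every observation, so we ask for more.

**Definition 3.4.** A solution is *maximally strict* if every slack that is positive at some solution is positive at it.

Such a solution makes a player indifferent between a recommendation and a deviation only when the data and the model force her to be.

## 4 Learning Utilities in Path Games

We first give the algorithm under a general condition on the game. We then verify the condition for specific families.

### 4.1 General Linear Path Games

Call a vector *basic* if it is one of the $\mathbf g_j$, or if it equals $\mathbb E_{\mathbf a_{-i}\sim x}[\phi_{ie}(\mathbf a_{-i})]$ for one of the games, a player $i$, an edge $e$, and a product $x$ of mixed strategies. We describe a basic vector by these data, without listing its coordinates.

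**Property 1** (Inner products). *The inner product of two basic vectors can be computed exactly in time polynomial in the size of the instance and of their descriptions.*

The property holds whenever $d$ is polynomial and the coordinates of basic vectors are efficiently computable, which is the assumption of [14]. It also holds in many games where $d$ is exponential.

We output $\mathbf v$ as a rational linear combination of polynomially many basic vectors. Each $\phi_{ie}(\mathbf a_{-i})$ is itself basic, so any cost $c_i(\mathbf a)$ can be evaluated efficiently from this output.

Let $T$ be a list of recommended actions, each labeled by its observation and player. Write $V(T)$ for the set of vectors that satisfy the side constraints and make every action in $T$ obeyed.

**Lemma 4.1.** *Under Property 1, one can decide whether $V(T)$ is empty in time polynomial in the input size and $|T|$. If it is nonempty, one can find $\mathbf v\in V(T)$ such that every slack that is nonnegative throughout $V(T)$, and positive somewhere on it, is positive at $\mathbf v$.*

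*Proof.* For each observation, player, flow $h$ and edge $e$, define

$$\psi_{he}=\sum_{\mathbf a_{-i}}\mu_h(\mathbf a_{-i})\,\phi_{ie}(\mathbf a_{-i}).$$

This is an explicit combination of basic vectors. Let $\Psi$ be the $d\times R$ matrix whose columns are all these vectors and all the $\mathbf g_j$. The number $R$ is polynomial in the input size.

Put $\mathbf y=\Psi^{\mathsf T}\mathbf v$, with coordinates $y_{he}$ and $y_{\mathbf g_j}$. We extend edge weights additively to paths. By (1),

$$\Delta_i(a,b)=\omega^a(b)-\omega^a(a),\qquad\text{where }\ \omega^a(e)=\sum_{h\in J(a)}r_h(a)\,y_{he}.\tag{2}$$

Thus $a$ is obeyed exactly when it is a shortest path for $\omega^a$. In particular, the slacks and membership in $V(T)$ depend only on $\mathbf y$.

By Property 1 we can compute $\Gamma=\Psi^{\mathsf T}\Psi$. The matrices $\Gamma$ and $\Psi^{\mathsf T}$ have the same range. Hence the attainable vectors $\mathbf y$ are exactly the vectors $\Gamma\alpha$ with $\alpha\in\mathbb R^R$, and $\Gamma\alpha$ is attained by $\mathbf v=\Psi\alpha$. Consider the following linear system in $\alpha$, $\mathbf y$, and vertex potentials $\pi^a$ for $a\in T$:

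$$
\begin{aligned}
\mathbf y&=\Gamma\alpha,\\
y_{\mathbf g_j}&\ge\gamma_j&&\text{for all }j,\\
\pi^a_w-\pi^a_u&\le\omega^a(e)&&\text{for all }a\in T\text{ and all edges }e=(u,w)\text{ of its network},\\
\pi^a_w-\pi^a_u&=\omega^a(e)&&\text{for all }a\in T\text{ and all }e=(u,w)\in a.
\end{aligned}\tag{3}
$$

If (3) holds, summing along paths shows that each $a\in T$ is shortest, so $\Psi\alpha\in V(T)$.

Conversely, let $\mathbf v\in V(T)$. The weights $\omega^a$ have no negative cycle, so we can take $\pi^a$ to be the distances from $s$. These satisfy the inequalities, with equality along the shortest path $a$. Hence (3) has a solution with $\mathbf y=\Psi^{\mathsf T}\mathbf v$.

Slacks are linear in $\mathbf y$, so a relative interior solution of (3) gives the required vector $\Psi\alpha$. □

It remains to find a short list $T$ for which $V(T)$ is the set of all solutions. The central case is that of two flows.

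**Lemma 4.2.** *Fix an observation and a player. Let $\mathcal P(D)$ be a route set on which $J(a)$ is a fixed two-element set. In polynomial time one can find $T_D\subseteq\mathcal P(D)$ with $|T_D|\le4m$ and the following property. For every $\mathbf v$, if all actions in $T_D$ are obeyed, then so are all actions in $\mathcal P(D)$.*

*Proof.* Say $J(a)=\{1,2\}$. For a path $P$ in $D$, let

$$\rho(P)=\sum_{e\in P}\ln\frac{r_2(e)}{r_1(e)}.$$

A *prefix* at a vertex $w$ is an $s$–$w$ path in $D$, and a *suffix* is a $w$–$t$ path in $D$. Choose prefixes $P_w^-,P_w^+$ that minimize and maximize $\rho$, and likewise suffixes $Q_w^-,Q_w^+$. Dynamic programming finds them exactly, since comparing values of $\rho$ amounts to comparing products of rationals. Define

$$T_D=\big\{P_u^{\sigma}\,e\,Q_w^{\tau}\ :\ e=(u,w)\text{ an edge of }D,\ \ \sigma,\tau\in\{-,+\}\big\}.$$

Fix $\mathbf v$ under which all of $T_D$ is obeyed. For any path $P$ of the player's network, put

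$$f_P(\theta)=\sum_{e\in P}\big(y_{1e}+\exp(\theta)\,y_{2e}\big).$$

For $a\in\mathcal P(D)$, equation (2) gives $\omega^a(b)=r_1(a)f_b(\rho(a))$. So $a$ is obeyed exactly when $f_a\le f_b$ at the point $\rho(a)$, for every action $b$. A difference $f_P-f_{P'}$ is affine in $\exp(\theta)$, which gives two facts.

- **(A)** If $f_P\le f_{P'}$ at two points, the inequality holds between them.
- **(B)** If $f_P=f_{P'}$ at two distinct points, the functions are identical.

For each vertex $w$ of $D$, define

$$\operatorname{in}(w)=\rho(P_w^+)-\rho(P_w^-),\qquad \operatorname{out}(w)=\rho(Q_w^+)-\rho(Q_w^-).$$

Let $I_w=[\rho(P_w^-Q_w^-),\rho(P_w^+Q_w^+)]$. This interval contains $\rho(a)$ for every $a\in\mathcal P(D)$ through $w$.

Call $w$ *early* if $\operatorname{in}(w)\le\operatorname{out}(w)$, and *late* if $\operatorname{in}(w)\ge\operatorname{out}(w)$. Then $s$ is early and $t$ is late. For an edge $(u,w)$, extending paths by that edge shows that $\operatorname{in}(u)\le\operatorname{in}(w)$ and $\operatorname{out}(u)\ge\operatorname{out}(w)$. Hence every predecessor of an early vertex is early.

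**Claim.** *If $w$ is early and $X$ is a prefix at $w$, there are $X',X''\in\{P_w^-,P_w^+\}$ such that*

$$\rho(X')\le\rho(X)\le\rho(X'')\qquad\text{and}\qquad f_{X'}=f_X=f_{X''}\ \text{ on }I_w.$$

We prove the claim by induction in topological order. At $s$ the only prefix is empty. Otherwise write $X=Pe$ with $e=(u,w)$, and let $P',P''$ be given by the claim for $P$ at $u$. The paths $a'=P'eQ_w^-$ and $a''=P''eQ_w^+$ belong to $T_D$.

Let $Y$ be any prefix at $w$. Since $D$ is acyclic, $YQ_w^-$ is an action. Comparing $a'$ with it gives $f_{P'e}\le f_Y$ at $\rho(a')$. As $\rho(a')\in I_u$, we have $f_X=f_{P'e}$ at that point. So $f_X\le f_Y$ at $\rho(a')$, and in the same way at $\rho(a'')$. By (A), $f_X\le f_Y$ on $[\rho(a'),\rho(a'')]$, which contains the interval

$$W(X)=\big[\rho(X)+\rho(Q_w^-),\ \rho(X)+\rho(Q_w^+)\big]$$

of length $\operatorname{out}(w)$. Exchanging the roles of $X$ and $Y$ gives

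$$f_X=f_Y\quad\text{on }W(X)\cap W(Y)\qquad\text{for all prefixes }X,Y\text{ at }w.\tag{4}$$

If $\operatorname{out}(w)=0$, then also $\operatorname{in}(w)=0$. All prefixes then have the same value of $\rho$, and every $W(X)$ equals $I_w$. By (4) we may take $X'=X''=P_w^-$.

If $\operatorname{out}(w)>0$, then (4) and (B) show that $f_X$ and $f_Y$ are identical whenever $|\rho(X)-\rho(Y)|<\operatorname{out}(w)$. There are two cases.

- Some prefix $Y$ has $\rho(P_w^-)<\rho(Y)<\rho(P_w^+)$. Then $|\rho(X)-\rho(Y)|<\operatorname{in}(w)\le\operatorname{out}(w)$ for every prefix $X$. All prefixes therefore have the same function, and we take $X'=P_w^-$ and $X''=P_w^+$.
- Every prefix $X$ has the same value of $\rho$ as $P_w^-$ or $P_w^+$. It then has the same function as that prefix, which we take as both $X'$ and $X''$.

This proves the claim. Reversing the edges proves the corresponding statement for suffixes at late vertices.

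Now let $a\in\mathcal P(D)$, and let $e=(u,w)$ be its first edge with a late head. The vertex $u$ is either $s$ or not late, so it is early. Write $a=PeQ$. Apply the claim to $P$ and its reversed form to $Q$. This gives $a'=P'eQ'$ and $a''=P''eQ''$ in $T_D$ with

$$\rho(a')\le\rho(a)\le\rho(a''),\qquad f_{a'}=f_a=f_{a''}\ \text{ on }I_u\cap I_w.$$

Both $\rho(a')$ and $\rho(a'')$ lie in $I_u\cap I_w$. Since $a'$ and $a''$ are obeyed, every action $b$ satisfies $f_a\le f_b$ at these two points. By (A) the inequality holds at $\rho(a)$, so $a$ is obeyed. □

Removing crowded actions from a route set need not leave a route set. The next lemma repairs this.

**Lemma 4.3.** *Given a route set $\mathcal P(D)$ and a list $B$ of actions, one can partition $\mathcal P(D)\setminus B$ into at most $1+m|B|$ route sets in time polynomial in $m$ and $|B|$.*

*Proof.* We may assume $\emptyset\ne B\subseteq\mathcal P(D)$. Group the paths outside $B$ by their shortest initial segment $Pe$ that begins no member of $B$. The segment $P$ begins some $b\in B$ and is determined by $b$ and $e$. So there are at most $m|B|$ groups, and we can list them.

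The group of $Pe$ consists of all members of $\mathcal P(D)$ that begin with $Pe$. Since $D$ is acyclic, this is the route set of the graph formed by $Pe$ and all paths in $D$ from the head of $e$ to $t$. □

**Lemma 4.4.** *In time polynomial in the input size and $M$, one can construct a list $T$ such that $V(T)$ is the set of all solutions.*

*Proof.* We treat each observation and player separately, and divide the recommended actions according to $|J(a)|$.

*Three or more flows.* List $S_h\cap S_{h'}\cap S_{h''}$ for every triple of distinct indices. Each intersection has at most $M$ members, and their union is the set $B$ of crowded actions. Add $B$ to $T$.

*Two flows.* The actions with $J(a)=\{h,h'\}$ form the set $(S_h\cap S_{h'})\setminus B$. Partition it by Lemma 4.3, and add the list from Lemma 4.2 for each part.

*One flow.* Let $U_h=\{a:J(a)=\{h\}\}$. For each edge $e$ used by some member of $U_h$, add one such member to $T$.

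To see that this suffices, let $\mathbf v\in V(T)$. For all $a\in U_h$, the weights $\omega^a$ are positive multiples of the same weights $(y_{he})_e$. Let $\pi$ be the distances from $s$ under the latter. Every edge $e=(u,w)$ used by $U_h$ lies on a shortest $s$–$t$ path, so $y_{he}=\pi_w-\pi_u$. Every member of $U_h$ therefore has length $\pi_t$ and is obeyed.

To find these members, let $C$ be the set of actions that contain $e$ and begin with a given segment $P$. The sets $(S_h\cap S_{h'})\setminus B$ for $h'\ne h$ are disjoint, so

$$|C\cap U_h|=\big|(C\cap S_h)\setminus B\big|-\sum_{h'\ne h}\big|(C\cap S_h\cap S_{h'})\setminus B\big|.$$

Each term is computed by counting paths in an acyclic graph and scanning $B$. With $P$ empty, this decides whether a suitable member exists. If one does, we construct it by extending $P$ one edge at a time while keeping the count positive. □

**Theorem 4.5** (Main theorem). *In any class of linear path games with Property 1, a deterministic algorithm finds a maximally strict solution of* INVERSE-UTILITY*, or correctly reports that there is no solution, in time polynomial in the input size and $M$. In particular, it runs in polynomial time when the overlap is at most two, even if the numbers of actions and parameters are exponential.*

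*Proof.* Apply Lemma 4.1 to the list from Lemma 4.4. Since $V(T)$ is the set of all solutions, every slack is nonnegative on it, including the slacks of actions outside $T$. The returned vector is therefore maximally strict. When the overlap is at most two, $M=0$. □

### 4.2 Inferring Utilities in Specific Games

We now verify Property 1 for several families.

**Linear Succinct Games.** In [14], actions are listed and the utility vector of player $i$ is $O_i\mathbf v_i$, where $O_i$ is a 0/1 matrix with polynomially many columns. Use one edge per action, and let $\mathbf v$ concatenate the $\mathbf v_i$. Let $\phi_{ia}(\mathbf a_{-i})$ be the negative of row $(a,\mathbf a_{-i})$ of $O_i$, placed in block $i$. The equilibrium summation property of [14] says that each coordinate of its expectation under a product distribution is computable in polynomial time. So Property 1 holds. The overlap is one, and Theorem 4.5 thus contains [14, Lemma 4.2 and Theorem 4.3].

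**Graphical and Hypergraphical Games of Unbounded Degree.** Let actions be listed. Each player $i$ has a list of sets $F$ of players, each containing $i$, and her cost is $\sum_F v(i,F,\mathbf a_F)$. The sets may have any size.

Consider the basic vector of player $i$, action $a$ and product distribution $x$, and let $x_i$ be the point mass on $a$. Its coordinate $(i,F,\mathbf b_F)$ is $\prod_{j\in F}x_j(b_j)$. Two such vectors of player $i$ have inner product

$$\sum_F\ \prod_{j\in F}\ \sum_{b}x_j(b)\,x'_j(b),$$

where $F$ ranges over the sets on her list in both games. Vectors of different players are orthogonal.

We can also use the all-ones vector of block $i$ in a side constraint. Its inner product with such a vector is the number of sets on her list in that game, and its squared norm is $\sum_F\prod_{j\in F}|A_j|$.

Taking $F$ to be a player's closed neighborhood gives graphical games of any degree. Taking $F$ to contain all players gives *all* normal-form games.

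**Network Congestion and Network Design Games.** The parameter $v_e(k)$ is the delay on edge $e$ when it has $k$ users, so $d$ is polynomial. The probability $x_j(e)$ that player $j$ uses $e$ is found by one pass through each of her flows. A basic vector records the distribution of one plus the number of other users of $e$. This is a sum of independent Bernoulli variables and is computed by dynamic programming, as in [15, 14].

In networks with cycles we impose $v_e(k)\ge0$. For network design with equal cost sharing we add $k\,v_e(k)=v_e(1)$. The running time is polynomial in the size of the network, whereas the program of [14] has a constraint for every pair of routes.

**Congestion Games with Identity-Dependent Delays.** In an acyclic network, let the delay $v_e(U)$ depend arbitrarily on the set $U$ of users of $e$. Now both the actions and the parameters can be exponentially many. For a basic vector of player $i$ and edge $e$, set $x_i(e)=1$. Its coordinate $(e,U)$ is $\prod_{j\in U}x_j(e)\prod_{j\notin U}(1-x_j(e))$. Vectors of different edges are orthogonal, and two vectors of the same edge have inner product

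$$\prod_{j=1}^n\Big[x_j(e)x'_j(e)+(1-x_j(e))(1-x'_j(e))\Big].$$

**Extensive-Form Games.** Consider a game tree with perfect recall, known chance probabilities, and unknown costs at the leaves. For a sequence $\sigma$ of player $i$'s own moves, define a network $N(\sigma)$ recursively. It starts with an edge labeled $\sigma$. This is followed, in series, by one block for each of her information sets whose preceding sequence is $\sigma$. The block is the parallel composition of the networks $N(\sigma b)$ over the moves $b$ at that information set.

The paths of $N(\emptyset)$ are her reduced pure strategies, and behavioral strategies are flows. Charge each leaf to the edge labeled by her sequence at that leaf. Weight it by its chance probability and by the indicator that the other players' strategies allow it. There are polynomially many parameters, and the expected indicators are products of edge probabilities. So Property 1 holds. The solution concept here is normal-form correlated equilibrium, in which a player sees her entire recommended strategy before deviating.

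**Corollary 4.6.** *In each of these families,* INVERSE-UTILITY *with overlap at most two can be solved in polynomial time, with a maximally strict solution whenever a solution exists.* □

## 5 Learning Utilities Beyond Overlap Two

We first show that the overlap bound in Theorem 4.5 cannot be raised unless P = NP. We then give two guarantees that hold above it.

### 5.1 Three Flows

**Theorem 5.1.** *Under Property 1, deciding whether* INVERSE-UTILITY *has a solution is in coNP. It is coNP-hard for two-player congestion games on acyclic networks, with one side constraint and one observation that mixes three products of flows. Hardness also holds if the side constraint is replaced by the requirement that some player's cost depend on her own action.*

The last requirement is the non-indifference condition of [14].

*Proof.* For a recommended action $a$, the set $\{\alpha\in\mathbb R^R:\Psi\alpha\in V(\{a\})\}$ is convex. If there is no solution, these finitely many sets have empty intersection. By Helly's theorem, so do at most $R+1$ of them. Every attainable $\mathbf y$ is attained by some $\Psi\alpha$, so the corresponding list $T$ has $V(T)=\emptyset$. Lemma 4.1 verifies this certificate.

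For hardness we use SUBSET PRODUCT, which is NP-complete [11, problem SP14]. Given positive integers $\xi_1,\dots,\xi_k$ and $Z\ge2$, it asks whether $\xi(z):=\prod_j\xi_j^{z_j}$ equals $Z$ for some $z\in\{0,1\}^k$.

The network has vertices $w_0,\dots,w_k,s',t$. For each $j$, two parallel edges labeled 0 and 1 lead from $w_{j-1}$ to $w_j$. There is also a *bridge* $e^*=(w_k,t)$, an edge $(s',w_k)$, and two *bypasses* $(w_0,t)$ and $(s',t)$.

Player 1 travels from $w_0$ to $t$. She takes her bypass, or follows a label sequence $z$ and then the bridge. Player 2 travels from $s'$ to $t$ by his bypass or by the bridge. Only the bridge can have two users. Put $\eta=v_{e^*}(2)-v_{e^*}(1)$. The side constraint is $\eta\ge1$.

The observation is proportional to the following table.

| | Player 2: bridge | Player 2: bypass |
|---|---|---|
| Player 1: $z$ | $4Z\,\xi(z)$ | $2\xi(z)^2+2Z^2-1$ |
| Player 1: bypass | $1$ | $1$ |

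The table is a sum of three product measures: the first column, the terms $2\xi(z)^2$, and the rest of the second column. In each, player 2 is deterministic and the mass of $z$ is proportional to $\xi(z)^h$ for some $h\in\{0,1,2\}$. Such masses choose the labels independently, and $\sum_z\xi(z)^h=\prod_j(1+\xi_j^h)$. Mass on the bypass changes only the probabilities out of $w_0$. So the observation is a mixture of three products of flows, computable in polynomial time.

Let $\beta(z)$ be the probability that player 2 uses the bridge, given that player 1 is recommended $z$. In row $z$, the second entry minus the first is $2(\xi(z)-Z)^2-1$. Therefore

$$\beta(z)>\tfrac12\ \text{ if }\xi(z)=Z,\qquad \beta(z)<\tfrac12\ \text{ otherwise.}$$

When player 1 is recommended her bypass, the corresponding probability is exactly $\frac12$.

*Suppose that $\xi(z^*)=Z$ for some $z^*$.* Take any delays that make the observation an equilibrium. Let $C(z)$ be the cost of route $z$ when player 1 is alone on it, and let $C_0$ be the cost of her bypass. Obedience of $z$ and of the bypass gives

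$$C(z)+\eta\,\beta(z)\ \le\ C_0\ \le\ C(z)+\eta/2.$$

So $\eta\,(\beta(z)-\frac12)\le0$ for all $z$. Taking $z=z^*$ and $z=0$ gives $\eta=0$, which violates the side constraint. Moreover, when $\eta=0$ neither player's cost depends on the other's action. All actions are recommended, so all actions of a player have the same cost. Non-indifference therefore fails as well.

*Suppose that $\xi(z)\ne Z$ for all $z$.* Let $E_i$ be the event that player $i$ uses the bridge. Then $\Pr[E_2\mid E_1]<\frac12=\Pr[E_2\mid\neg E_1]$. The events are negatively correlated, so

$$\Pr[E_1\mid E_2]<\Pr[E_1]<\Pr[E_1\mid\neg E_2].\tag{5}$$

Set $v_{e^*}(1)=0$ and $v_{e^*}(2)=1$. Give the bypasses of players 1 and 2 the constant delays $\frac12$ and $\Pr[E_1]$, and give all other edges delay zero.

When player 1 is recommended $z$, every bridge route has expected cost $\beta(z)<\frac12$. When she is recommended her bypass, all her routes have expected cost $\frac12$. So she obeys. Player 2 obeys by (5). These delays satisfy both the side constraint and non-indifference. □

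### 5.2 Strict Equilibria

The reduction uses many routes that have equal costs but carry different information. A strict equilibrium cannot recommend such routes. In fact, at constant overlap it can recommend only polynomially many.

**Lemma 5.2.** *Fix $\kappa$ edge-weight vectors $y_1,\dots,y_\kappa$. Suppose that each member of a route set $\mathcal P(D)$ is the unique shortest member for some linear combination of them. Then $|\mathcal P(D)|\le(m+1)^\kappa$.*

*Proof.* Scan a path $a\in\mathcal P(D)$ from $w_0=s$. Starting at $w_{j-1}$, mark the first edge whose head can be reached from $w_{j-1}$ by more than one path in $D$. Call that head $w_j$ and continue from it. Each unmarked stretch of $a$ is the only path between its endpoints, so the sequence of marked edges determines $a$. It suffices to show that at most $\kappa$ edges are marked.

Suppose that $k$ edges are marked. For each $j\le k$, choose distinct paths $X_j,X'_j$ from $w_{j-1}$ to $w_j$. Each of the $2^k$ ways to choose among these extends to a member of $\mathcal P(D)$, which is uniquely shortest for some combination. Hence the $k$ linear forms

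$$\theta\mapsto\sum_{h=1}^\kappa\theta_h\big(y_h(X_j)-y_h(X'_j)\big)$$

on $\mathbb R^\kappa$ take all $2^k$ strict sign patterns. They are linearly independent, because a nontrivial linear relation would fail at a point where their signs match those of its nonzero coefficients. Thus $k\le\kappa$. □

**Theorem 5.3.** *Fix $\kappa$, and assume Property 1 and overlap at most $\kappa$. In polynomial time one can find a solution under which every observation is a strict correlated equilibrium, or report that no such solution exists.*

*Proof.* Suppose that such a solution exists, and fix an observation and a player. Let $B_j=\{a:|J(a)|\ge j\}$, so that $B_{\kappa+1}=\emptyset$.

For a set $J$ of size $j\in\{1,\dots,\kappa\}$, the actions with $J(a)=J$ form the set $\big(\bigcap_{h\in J}S_h\big)\setminus B_{j+1}$. Lemma 4.3 splits it into at most $1+m|B_{j+1}|$ route sets. By (2) and strictness, Lemma 5.2 applies to each of them. Therefore

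$$|B_j|\le|B_{j+1}|+H^\kappa\big(1+m|B_{j+1}|\big)(m+1)^\kappa.$$

Iterating gives $|B_1|\le\big(1+H^\kappa(m+1)^{\kappa+1}\big)^\kappa$.

The algorithm counts the paths in the support of each flow, and reports that there is no strict solution if a count exceeds this bound. Otherwise there are polynomially many recommended actions, so Theorem 4.5 runs in polynomial time. If any solution is strict, the maximally strict one that it returns is strict too.

To test strictness, we check that each recommended action $a$ is the unique shortest path for $\omega^a$. Every other action omits an edge of $a$. So it suffices to delete each edge of $a$ in turn and compute a shortest path. □

### 5.3 Unrestricted Overlap

Call a recommended action *unexplained* by $\mathbf v$ if it is not obeyed, or if one of its slacks is zero at $\mathbf v$ but positive at some solution. A maximally strict solution leaves no action unexplained.

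**Theorem 5.4.** *Assume Property 1, and let $\varepsilon,\delta\in(0,1)$. A randomized algorithm with expected time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$ either correctly reports that there is no solution, or returns a vector satisfying the side constraints. With probability at most $\delta$, it returns a vector whose unexplained actions have marginal probability above $\varepsilon$ for some observation and player.*

*Proof.* For each observation and player, draw

$$k=\left\lceil\frac{(2m+2)R+\ln(nL/\delta)}{\varepsilon}\right\rceil$$

independent actions from the player's marginal. Apply Lemma 4.1 to the list $T$ of all samples. Every solution lies in $V(T)$, so a report of emptiness is correct. If a vector is returned, Lemma 4.1 shows that it leaves no sampled action unexplained.

Fix an observation and a player. Her set of unexplained actions is determined by the signs of at most $4^m$ slacks, which are linear forms in $\mathbf y\in\mathbb R^R$. By the standard face count for hyperplane arrangements, the number of sign vectors is at most

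$$\sum_{j\le R}2^j\binom{4^m}{j}\le(1+2\cdot4^m)^R\le2^{(2m+2)R}.$$

A fixed set of probability above $\varepsilon$ is missed by all $k$ samples with probability at most $\exp(-\varepsilon k)$. A union bound gives failure probability at most $nL\,2^{(2m+2)R}\exp(-\varepsilon k)\le\delta$. □
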